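\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand\Type{\mathrm{Type}}
\newcommand\Kind{\mathrm{Kind}}
\newcommand\Nat{\mathrm{Nat}}
\newcommand\arity{\mathrm{ar}}
\newcommand\CC{\mathrm{CC}_{>_{call}}}
\newcommand\call{>_{call}}
\newcommand\red{\longrightarrow}
\newcommand\cR{\mathcal{R}}
\newcommand\cC{\mathcal{C}}
\newcommand\cF{\mathcal{F}}

\title{The size-change criterion for $\lambda\Pi$ modulo rewriting,\\
without interpreting types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blanqui and Genestier gave a termination criterion for the
$\lambda\Pi$-calculus modulo rules that match on first-order constructors:
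typable terms terminate if reduction is confluent and preserves typing, and
if the rules satisfy the size-change principle and a computability closure
condition. We give a short proof that needs neither an interpretation of
types nor induction-recursion. Of the closure condition, it only uses the
fact that the (finitely many) defined symbols are fully applied in
right-hand sides.
\end{abstract}

\section{Introduction}

The Size-Change Termination principle (SCT) of Lee, Jones and Ben-Amram
\cite{ljb} rules out infinite sequences of function calls by finding, in
each of them, an argument that would decrease forever. Wahlstedt
\cite{wahlstedt} used it to prove weak normalization in a dependent type
theory. Blanqui and Genestier \cite[Proposition~5]{bg} then combined it with
the Computability Closure of \cite{blanqui05} into a criterion for strong
normalization in the $\lambda\Pi$-calculus modulo rewriting.

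Their paper only outlines the argument. The simplest complete proof that we
know is that of Blanqui, Genestier and Hermant \cite{bgh}. Most of it deals
with a circularity. Computable terms are defined by recursion on types. But
types are computed by rewriting from terms, so the recursion seems to make
sense only once these terms are known to be computable.

In this paper, we avoid this circularity by two observations. First, SCT
implies directly, without any notion of computability, that ``being the type
of an argument of'' is well-founded on types \emph{in normal form}. Second,
it is enough to test a term on arguments whose types have a normal form,
because a terminating abstraction $\lambda x:A.\,b$ contains a terminating
type $A$ for its argument. So one predicate on well-typed terms, defined by
ordinary well-founded recursion, is sufficient, and the rest of the proof
goes essentially as for simple types.

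The other ingredients are known. Computability is due to Tait \cite{tait}.
Lemma~\ref{thread} is the Ramsey argument of \cite{ljb}. Extracting an
infinite sequence of calls from a minimal counterexample is the method of
Arts and Giesl \cite{ag}, and we use it in the form, based on non-computable
terms, that it takes for static dependency pairs \cite{kisb,fk}.

\section{The $\lambda\Pi$-calculus modulo rewriting}
\label{calculus}

The setting is that of \cite{bg}. Symbols are divided into type constants
$D\in\cC_T$, type-level function symbols $F\in\cF_T$ and object-level
function symbols $f\in\cF_o$. There are three levels of terms:
\[
\begin{array}{lrcl}
\text{kinds} & K &::=& \Type\mid (x:U)\to K\\
\text{type level} & T,U &::=& D\mid F\mid (x:U)\to T\mid\lambda x:U.\,T\mid U\,t\\
\text{objects} & t,u &::=& x\mid f\mid \lambda x:U.\,t\mid t\,u.
\end{array}
\]
In particular, all variables are objects. Bound variables are kept distinct
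from free ones. Each symbol $f$ has a type or kind
$\tau(f)=(x_1:T_1)\to\dots\to(x_n:T_n)\to U$, where $U$ is not a product,
and its arity is $\arity(f)=n$. An object-level symbol is a
\emph{constructor} if $U$ and all the $T_i$ are fully applied type
constants. A \emph{pattern} is a variable, or a constructor fully applied to
patterns.

The rules of $\cR$ have the form $f\,\bar p\red r$, where
$f\in\cF_T\cup\cF_o$, $\bar p$ is a sequence of $\arity(f)$ patterns, and
$r$ is a $\beta$-normal term of the same level as $f$ whose free variables
occur in $\bar p$. Such an $f$ is \emph{defined}. Rules may overlap or be
non-left-linear, and constructors may be defined. Only finitely many symbols
are defined. (This is tacit in \cite{bg}, and is needed to exclude
$f_0\red f_1\red\cdots$.) We write $\red$ for reduction by $\beta$ or $\cR$
at any position, and $\equiv$ for the equivalence it generates. A term
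\emph{terminates} if it has no infinite reduction.

A context is well-formed if each of its declarations $x:A$ satisfies
$A:\Type$ in the preceding ones. With $\Gamma$ well-formed and
$s\in\{\Type,\Kind\}$, the typing rules are:
\begin{gather*}
\frac{}{\Gamma\vdash\Type:\Kind}\qquad
\frac{(x:A)\in\Gamma}{\Gamma\vdash x:A}\qquad
\frac{\vdash\tau(f):s}{\Gamma\vdash f:\tau(f)}\qquad
\frac{\Gamma\vdash A:\Type\quad\Gamma,x:A\vdash B:s}{\Gamma\vdash(x:A)\to B:s}
\\[1ex]
\frac{\Gamma\vdash(x:A)\to B:s\quad\Gamma,x:A\vdash b:B}
     {\Gamma\vdash\lambda x:A.\,b:(x:A)\to B}\qquad
\frac{\Gamma\vdash t:(x:A)\to B\quad\Gamma\vdash u:A}{\Gamma\vdash t\,u:B[u/x]}
\\[1ex]
\frac{\Gamma\vdash t:A\quad\Gamma\vdash A:s\quad\Gamma\vdash B:s\quad A\equiv B}
     {\Gamma\vdash t:B}
\end{gather*}

\emph{We assume throughout that $\red$ is confluent and preserves typing.}
By confluence, convertible products have convertible components, a term
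convertible to a product reduces to a product, and neither a sort nor a term
$D\,\bar v$ with $D\in\cC_T$ is convertible to a product.

We freely use the usual syntactic properties of typing, none of which relies
on termination (see \cite{blanqui05,saillard}). Typing is stable under
weakening and well-typed substitution. A type of a term is $\Kind$ or has a
sort. Every type of $t$ is convertible to one given by the rule for the
outermost construct of $t$ (inversion). Any two types of a term are
convertible. It follows that a typable term and its reducts have the same
types. Note also that $f$ can be typed only after all the symbols of
$\tau(f)$, so ``occurs in the type of'' is well-founded on typable symbols.

Finally, we hide contexts by a standard device. Take the context of the term
to be proved terminating and extend it $\omega$ times, each time declaring a
new variable $y:A$ for every $A:\Type$ derivable so far. We write $t:A$, and
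call $t$ \emph{typed}, if this is derivable in a finite well-formed part of
the result. By weakening, finitely many such judgments always hold in a
common part. A \emph{proper type} is a term $A:\Type$, and a \emph{normal
type} is a proper type in normal form. Every proper type is now the type of
a variable, and every term has at most one normal type.

\section{The Size-Change Termination principle}

\begin{definition}[SCT]
There is a \emph{call} $f\,\bar p\call g\,\bar u$ when $g\,\bar u$ is a
subterm of the right-hand side of a rule $f\,\bar p\red r$, with
$g\in\cF_T\cup\cF_o$ and $|\bar u|=\arity(g)$. The entry $(i,j)$ of its
\emph{matrix} is $-1$ if $u_j$ is a strict subpattern of $p_i$, $0$ if
$u_j=p_i$, and $\infty$ otherwise. The \emph{call graph} has the defined
symbols as nodes and the calls between them as edges. The matrix of a path
is the min-plus product\footnote{We follow \cite[Definition~16]{bgh} in
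reading ``min-plus'' for the ``max-plus'' of \cite{bg}.} of the matrices of
its edges, negative entries being rounded to $-1$. The system $\cR$
\emph{satisfies SCT} if the matrix of every nonempty closed path has a $-1$
on its diagonal.
\end{definition}

A \emph{thread} along a path chooses an argument position at each successive
node, so that the matrix entry linking two consecutive choices is $0$ or
$-1$. In the second case the step is \emph{strict}. Thus the entry $(i,j)$
of the matrix of a path is $-1$ exactly when some thread from $i$ to $j$ has
a strict step.

\begin{lemma}[\cite{ljb}]
\label{thread}
If $\cR$ satisfies SCT, every infinite path in the call graph carries, from
some point on, a thread with infinitely many strict steps.
\end{lemma}

\begin{proof}
Some node is visited infinitely often. Colour each pair of visits by the
matrix of the path between them. By Ramsey's theorem, there are infinitely
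many visits all of whose pairs have the same colour $M$. By SCT,
$M_{kk}=-1$ for some $k$. Between any two consecutive such visits there is
then a thread from $k$ to $k$ with a strict step. Concatenate these threads.
\end{proof}

\section{Computability Closure and the existing proof}
\label{existing}

The remaining hypothesis of \cite{bg}, written $\CC$, is that the right-hand
side of each rule $f\,\bar p\red r$ belongs to an inductively defined set
$\CC(f\,\bar p)$. Membership is a restricted form of typing, in which
function symbols are introduced by the rule
\[
\frac{f\,\bar p\call g\,\bar u\qquad \bar u\in\CC(f\,\bar p)}
     {g\,\bar u\in\CC(f\,\bar p)}.
\]
Since a call requires $|\bar u|=\arity(g)$, and the symbols of a pattern are
fully applied too, $\CC$ implies the following property. We shall use
nothing else about the closure.

\begin{definition}[Full application]
$\cR$ is \emph{fully applied} if each occurrence of a defined symbol $g$ in
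a right-hand side has at least $\arity(g)$ arguments.
\end{definition}

For comparison, here is how the existing proof goes. In \cite{bg}, the main
difficulty is said to be an interpretation of types, which is obtained by
induction-recursion and whose well-definedness already relies on the call
relation. In \cite{bgh}, this interpretation is built together with its
domain, as a least fixpoint in a space of partial functions, and is then
extended to kinds. It is shown to yield reducibility candidates and to be
compatible with reduction and substitution (Lemma~4 there). Adequacy is
proved by induction on typing derivations (Lemma~5). The closure is given by
two more type systems, restricted by a precedence on symbols, and symbols
are proved computable by three nested inductions, the innermost of which
repeats the adequacy proof for these two systems (Lemma~10). Accessibility
of pattern variables and SCT come on top of this.

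We shall need neither the fixpoint, nor an interpretation and its
compatibility lemmas, nor the restricted type systems and their precedence.
Adequacy becomes one induction on terms, Lemma~\ref{locate}.

\section{Applying SCT to normal types}

From now on, $\cR$ satisfies SCT.

\begin{definition}[Argument relation]
For normal types $T$ and $A$, let $T\succ A$ if there is a typed term
$t\,u_1\dots u_n$ with $n\geq1$, $t:T$ and $u_n:A$.
\end{definition}

The $u_i$ are not required to terminate, and the types of the intermediate
applications need not have normal forms.

\begin{lemma}
\label{wf}
The relation $\succ$ is well-founded.
\end{lemma}

\begin{proof}
Call \emph{descent} a step from a proper type $(x:A)\to B$ either to $A$, or
to $B[u/x]$ for some $u:A$. If $T\succ A$, then $T$ leads to $A$ by
reductions and at least one descent. Indeed, since $t\,u_1$ is typed, $T$
reduces to a product $(x:A_1)\to B_1$ with $u_1:A_1$ and
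$t\,u_1:B_1[u_1/x]$. Continuing from $B_1[u_1/x]$ if $n>1$, we reach a
product $(x:A_n)\to B_n$ with $u_n:A_n$, and $A_n$ reduces to its normal
form $A$. So an infinite $\succ$-chain gives a sequence of proper types
$T_0,T_1,\dots$ in which each step is a reduction step or a descent, there
are infinitely many descents, and infinitely many $T_i$, including $T_0$,
are normal. We show that this is impossible.

\smallskip\noindent\emph{Every $T_i$ is a tree.}
A \emph{tree} is either a \emph{leaf} $H\,\bar u$, with
$H\in\cC_T\cup\cF_T$ and $|\bar u|=\arity(H)$, or a product $(x:A)\to B$ of
two trees. A $\beta$-normal term $r$ with an instance of type $\Type$, in
any context, is a tree. For its head is not an abstraction, which would form
a redex or give the instance a product kind. If its head is a symbol, typing
forces it to be fully applied. If its head is a product, typing forbids
arguments, and we conclude by induction on the two components. Hence $T_0$
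is a tree, and so is the right-hand side of every rule that rewrites a leaf
of a typed tree. Now trees are closed under substitution, and a redex in a
tree is a leaf or lies in an argument of a leaf. So all the $T_i$ are trees.

\smallskip\noindent\emph{Following a leaf.}
Each leaf $L'$ of $T_{i+1}$ comes from a leaf $L$ of $T_i$ in one of three
ways:
\begin{enumerate}
\item[(a)] the step rewrites $L=F\,\bar p\sigma$ by a rule
  $F\,\bar p\red r$, and $L'=H\,\bar u\sigma$ for a leaf $H\,\bar u$ of $r$;
\item[(b)] the step is another reduction, and $L'$ is $L$ with at most one
  argument reduced;
\item[(c)] the step is a descent, and $L'$ is $L$ or $L[u/x]$.
\end{enumerate}
Each tree has a finite, nonzero number of leaves. By K\"onig's lemma, there
are leaves $L_i$ of $T_i$ such that each $L_{i+1}$ comes from $L_i$. The
depth of $L_i$ in $T_i$ is unchanged by (b) and decreased by (c), which
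occurs infinitely often. Hence (a) occurs infinitely often. As (b) and (c)
keep the head symbol, the steps (a) form an infinite path in the call graph.

\smallskip\noindent\emph{Following an argument.}
Lemma~\ref{thread} gives, for all large $i$, an argument $w_i$ of $L_i$ with
the following properties. In case (a), $w_{i+1}$ is a subterm of $w_i$ that
lies under no binder of $w_i$, and infinitely often a strict one. In case
(b), $w_{i+1}$ is $w_i$ or a reduct of it. In case (c), it is $w_i$ or
$w_i[u/x]$.

Count the free variables of $w_i$ that are bound by products of $T_i$. Since
substitution avoids capture, this number never increases. It decreases
whenever a descent changes $w_i$, because $x$ disappears and $u$ brings no
such variable. So, from some point on, descents leave $w_i$ unchanged.
Choose a later $i$ such that $T_i$ is normal. Then $w_i$ and its subterms
are normal, so from there on the steps (b) change nothing either. We are
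left with an infinite sequence of strict subterms, which is absurd.
\end{proof}

\section{Computability without an interpretation of types}

A term is \emph{partial} if it has the form $f\,\bar t$ with $f$ defined and
$|\bar t|<\arity(f)$. If $t:(x:A)\to B$, we call $A$ the \emph{domain} of
$t$. It is unique up to conversion, so whether it has a normal form depends
only on $t$, and is invariant under reduction of $t$. A reduction sequence
from a typed term is \emph{bad} if it is infinite, or ends in a partial term
whose domain has no normal form. A typed term is \emph{safe} if it starts no
bad sequence. The clause on partial terms makes up for the fact that, unlike
abstractions, they do not contain their domain.

\begin{definition}[Computability]
A typed term $t$ is \emph{computable} if $t\,\bar u$ is safe for every
\emph{test} $\bar u$ of $t$, that is, every possibly empty sequence such
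that $t\,\bar u$ is typed and each $u_i$ has a normal type and is
computable.
\end{definition}

If $t$ has a normal type $T$, this refers to the computability of terms with
normal types $A\prec T$ only. So, by Lemma~\ref{wf}, it defines
computability on the terms that have a normal type. For all other typed
terms, at any level, it is then an explicit definition.

Call a term \emph{inert} if it does not reduce, in zero or more steps, to an
abstraction or to a partial term. Variables, undefined symbols, $\Type$ and
products are inert. So are the terms of type $D\,\bar v$ with $D\in\cC_T$,
since abstractions and partial terms have product types. If $t$ is inert,
every reduction from $t\,\bar u$ stays inside $t$ and the $u_i$. Hence
$t\,\bar u$ is inert, and it terminates if $t$ and the $u_i$ do.

\begin{lemma}
\label{closure}
\begin{enumerate}
\item[(i)] A computable term terminates, and its reducts are computable.
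\item[(ii)] A typed, terminating, inert term is computable.
\item[(iii)] If $t$ and $u$ are computable and $t\,u$ is typed, then $t\,u$
  is computable.
\item[(iv)] A typed term $t$ of the form $\lambda x:A.\,b$ or $(x:A)\to b$
  is computable if $A$ terminates and $b[u/x]$ is computable for every
  computable $u:A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The empty test gives termination. A term and its reducts have the same
tests, and reducts of safe terms are safe.

(ii) Applied to any test, such a term is terminating and inert, hence safe.

(iii) Suppose that $u$ has a normal type. If $\bar v$ is a test of $t\,u$,
then $u\,\bar v$ is a test of $t$, and we are done. Otherwise, the domain of
$t$ has no normal form. Being safe, $t$ does not reduce to a partial term.
Nor does it reduce to $\lambda x:A.\,b$, for $A$ would be a terminating
domain of $t$. So $t$ is inert, $t\,u$ is terminating and inert, and (ii)
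applies.

(iv) Take a variable $y:A$. It is computable by (ii), so $b[y/x]$
terminates, and therefore so do $b$ and $t$. If $t$ is a product, (ii)
applies. If $t$ is an abstraction, it is safe, and it remains to consider a
nonempty test $u\,\bar v$. Since $t$, $u$ and $\bar v$ terminate, a bad
sequence from $t\,u\,\bar v$ would have to contract the head redex, and thus
pass through a reduct of $b[u/x]\,\bar v$. But this term is computable by
hypothesis and (iii), hence safe.
\end{proof}

\section{Applying SCT to non-computable terms}

A typed term $f\,\bar t$, with $f$ defined and $|\bar t|\leq\arity(f)$, is
\emph{critical} if the $t_i$ are computable but $f\,\bar t$ is not. A
\emph{site} in a term is a subterm $g\,\bar u$ made of an occurrence of a
defined symbol $g$ and its first $\arity(g)$ arguments, or all its arguments
if there are fewer.

\begin{lemma}
\label{locate}
Let $\sigma$ map the free variables of $t$ to computable terms. If $t\sigma$
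is typed but not computable, then $g\,\bar u\theta$ is critical for some
site $g\,\bar u$ of $t$ and some extension $\theta$ of $\sigma$ to bound
variables of $t$.
\end{lemma}

\begin{proof}
By induction on $t$, which need not itself be typed. By hypothesis and
Lemma~\ref{closure}(ii), $t$ is not a variable, an undefined symbol or
$\Type$.

If $t=g\,\bar u$ with $g$ defined and $|\bar u|\leq\arity(g)$, then either
$t\sigma$ is critical, or the induction hypothesis applies to some $u_i$.

If $t$ is any other application $t_1\,t_2$, the sites of $t_1$ and $t_2$ are
sites of $t$. By Lemma~\ref{closure}(iii), the induction hypothesis applies
to $t_1$ or to $t_2$.

If $t$ is $\lambda x:A.\,b$ or $(x:A)\to b$, then by
Lemma~\ref{closure}(iv) it applies either to $A$, or to $b$ with $\sigma$
extended by $x\mapsto u$ for some computable $u:A\sigma$.
\end{proof}

\begin{proposition}
\label{main}
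Let $\cR$ be a rewrite system as in Section~\ref{calculus}, with $\red$
confluent and type-preserving. If $\cR$ satisfies SCT and is fully applied,
in particular if it satisfies SCT and $\CC$, then every typable term
terminates.
\end{proposition}

\begin{proof}
Variables are computable. By Lemma~\ref{locate} for the identity
substitution, it therefore suffices to show that there is no critical term.

\smallskip\noindent\emph{Step 1: no term $f\,\bar t$ with
$|\bar t|=\arity(f)$ is critical.}
Otherwise, there is a bad sequence from $f\,\bar t\,\bar v$ for some test
$\bar v$. All the arguments terminate, and there are too many of them for
the term to be partial. So the sequence begins with
\[
f\,\bar t\,\bar v\ \red^*\ f\,\bar p\sigma\,\bar v'\ \red\ r\sigma\,\bar v',
\]
where $f\,\bar p\red r$ is a rule, $\bar t\red^*\bar p\sigma$ and
$\bar v\red^*\bar v'$. The terms $\bar v'$ are computable and
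$r\sigma\,\bar v'$ is not safe. By Lemma~\ref{closure}(iii), the typed term
$r\sigma$ is not computable.

On the other hand, $x\sigma$ is computable for every variable $x$ of
$\bar p$. If $x=p_i$, it is a reduct of $t_i$. Otherwise, it is an argument
of a constructor in some $p_i\sigma$. It then terminates and, by inversion,
has a type headed by a type constant, so Lemma~\ref{closure}(ii) applies.

Lemma~\ref{locate} now gives a critical term $g\,\bar u\theta$, where
$g\,\bar u$ is a site of $r$ and $\theta$ extends $\sigma$. As $\cR$ is
fully applied, $|\bar u|=\arity(g)$ and $f\,\bar p\call g\,\bar u$. If the
entry $(i,j)$ of the matrix of this call is $0$ or $-1$, then
$u_j\theta=u_j\sigma$ is a subterm of the reduct $p_i\sigma$ of $t_i$, and a
strict one in the second case.

Repeating this from $g\,\bar u\theta$, we get an infinite path in the call
graph. Lemma~\ref{thread} turns it into a sequence of reductions and of
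infinitely many strict subterm steps, starting from a computable argument
$w$. The reductions can all be replayed inside $w$, which terminates, so
there are finitely many of them. After the last one the size decreases
forever, a contradiction.

\smallskip\noindent\emph{Step 2: no term is critical.}
Otherwise, choose a critical term $f\,\bar t$ such that no symbol of
$\tau(f)=(x_1:T_1)\to\dots\to(x_n:T_n)\to U$ heads a critical term. This is
possible because ``occurs in the type of'' is well-founded. Take a test
$\bar v$ such that $f\,\bar t\,\bar v$ is not safe. By Step~1 and
Lemma~\ref{closure}(iii), this term has $k<n=\arity(f)$ arguments. So it
terminates, and since it is not safe, its domain has no normal form. This
domain is $T_{k+1}\sigma$, where $\sigma$ maps $x_1,\dots,x_k$ to the
computable terms $\bar t\,\bar v$. It is typed and not computable, so
Lemma~\ref{locate} gives a critical term headed by a symbol of $T_{k+1}$.
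This contradicts the choice of $f$.
\end{proof}

Full application cannot simply be replaced by the well-typedness of
right-hand sides. Take $S:\Nat\to\Nat$, $F:\Nat\to\Type$, $e:\Nat$ and
$d:F\,e\to\Nat$, with the orthogonal rules
\[
F\,(S\,n)\red(F\,n\to\Nat),\qquad d\,x\red S\,(x\,x),\qquad e\red d\,d.
\]
Then $e\equiv S\,e$, so $F\,e\equiv F\,e\to\Nat$ and the rules are
well-typed. SCT holds, yet $e$ does not terminate. If the partial occurrence
of $d$ is expanded into $\lambda x:F\,e.\,d\,x$, the annotation reveals a
call from $e$ to itself, and SCT rejects the system.

\begin{remark}
The closure of \cite{bgh} admits some partial applications in right-hand
sides, and our proof extends to them. Let ``$f$ \emph{depends on} $g$'' be
the reflexive and transitive closure of ``$g$ occurs in $\tau(f)$ or in the
right-hand side of a rule for $f$''. Allow a partial site $g\,\bar u$ in a
rule for $f$ when no symbol of $\tau(g)$ depends on $f$, and count it for
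SCT as a call, with $\infty$ in the missing columns.

Suppose that there is a critical term. Start from one whose head is minimal
for dependency, so that the heads of all the critical terms obtained below
depend on each other. The argument of Step~2 shows that a partial critical
term headed by $g$ either extends to a critical term with $\arity(g)$
arguments, or yields a critical term headed by a symbol of $\tau(g)$. The
second case cannot repeat forever, so we reach a term to which Step~1
applies. Whenever Step~1 meets a partial site, the second case is excluded
by the condition on $\tau(g)$. So we can complete the arguments, and Step~1
goes on to the same contradiction.
\end{remark}

\section{Conclusion}

We have proved the criterion of Blanqui and Genestier by using SCT twice:
once on normal types, to define computability, and once on critical terms,
to show that every typed term is computable. Because computability is a
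property of a term alone, conversion costs nothing, and we never have to
show that the types in the typing derivation of a right-hand side terminate.
This is why the closure can be reduced to full application. For instance,
Proposition~\ref{main} applies to the rule
$f\,(S\,n)\red h\,(f\,n)\,(g\,n)$, with $V$ a type constant,
$f:\Nat\to\Nat$, $g:(n:\Nat)\to V\,(f\,n)$ and $h:(m:\Nat)\to V\,m\to\Nat$.
The precedence condition of \cite{bgh} rejects it, since $f$ occurs in the
type of $g$.

In other directions, \cite{bgh} goes beyond the criterion of \cite{bg}: it
assumes local confluence only, allows more general left-hand sides, and
accepts any proof that there is no infinite sequence of calls. We have not
reproved these extensions.

\end{document}
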